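# Minimax Estimation, up to Logarithmic Factors, of Decreasing MIDAS Lag Weights under Gaussian Errors with Unknown Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract**

An ADL-MIDAS regression is studied when both variables carry measurement errors whose variances and autocorrelations are unknown. The latent regressor and the errors are independent stationary Gaussian series. Their spectral densities are bounded, that of the regressor also away from zero, and need not be smooth. The $J$ lag weights are decreasing, with the first at most a fixed multiple of their average. The absolute sum of the autoregressive coefficients stays below one.

The long-run multiplier is then confined only to an interval, but its distribution over the lags is identified. An estimator of this distribution is proposed which uses only the phase of the lag polynomial, and a finite sample risk bound is proved. Suppose that the signal-to-noise ratio is of order one and that the lags cover a bounded number of low frequency periods. The risk is then of order $T^{-1/3}$ up to a logarithmic factor, and for every $J\ge3$ no estimator has worst-case risk of smaller order than $T^{-1/3}$. When $J$ exceeds a multiple of $T^{1/3}$, the same lower bound holds for error-free data.

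**Keywords-** Mixed frequency data, MIDAS regression, Measurement error, Cross-spectrum, Shape restriction, Minimax rate.

## 1. INTRODUCTION

A basic question about two economic series is how the response of one to the other is spread over time. When the explanatory series is recorded more often than the response, the usual tool is the Mixed Data Sampling (MIDAS) regression of Ghysels, Santa-Clara and Valkanov (2004). Its lag weights are commonly taken to decline, as with the one-parameter Beta weights (Ghysels, Sinko and Valkanov, 2007; Ghysels and Qian, 2019).

Kaur, Singh, Jain and Soni (2026) showed that measurement error (ME) makes the profile estimator of the autoregressive distributed lag (ADL) version of this model inconsistent. They corrected it for serially independent errors of known variances. In practice these variances are seldom available, and interpolation, seasonal adjustment and overlapping surveys make the errors serially correlated. It is therefore natural to ask how accurately the lag pattern can be estimated when no model for the error autocovariances is given.

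For series of a single frequency, identification is well understood. Anderson and Deistler (1984) and Anderson (1985) observed that independent errors leave the cross-spectrum unchanged, so that its phase determines a minimum-phase transfer function up to scale. Komunjer and Ng (2014) gave rank conditions for parametric models with serially correlated errors. Estimators have generally relied on further structure. Examples are a parametric noise model (see Söderström, 2007), non-Gaussianity (Tugnait and Ye, 1995) and, for mixed frequencies, an instrument (Babii, 2022). The idea of fitting only a phase is also known. Hamon and Hannan (1974) used it for parametric delays, and Delaigle and Hall (2016) for density deconvolution.

We are not aware of a minimax rate for this problem, and the identification argument does not supply one. Decreasing weights give a lag polynomial without zeros inside the unit circle. Zeros may, however, lie on or near the circle, as happens for flat and step weights. Near such zeros the phase is unstable and the cross-spectrum is weak.

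This paper determines the rate up to a logarithmic factor, under the Assumptions of Section 3. With $T$ low frequency observations, frequency ratio $m$, $J$ lags and long-run multiplier $\beta$, put

$$\sigma^2=\frac1T\Big(\frac{J}{\beta^2}+1+\frac Jm\Big).\tag{1.1}$$

The results are as follows.

- One estimator, which estimates no spectral density, has risk at most a constant times $\sigma^{2/3}\log^{10/3}(mT)$. The bound is uniform over the decreasing weights allowed by the Assumptions, including flat and step weights.
- For bounded signal-to-noise ratio, every estimator has worst-case risk at least a constant times $\min(1,\sigma^{2/3})$. This holds already for three lags, where error-free data would give the rate $T^{-1/2}$.
- If also $J\ge2\lceil\sigma^{-2/3}\rceil$, the same lower bound holds without ME. With many lags, unknown errors therefore cost at most a logarithmic factor.

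The last fact comes from a cancellation. Weights whose polynomial comes close to zero at many frequencies are harder to recover from the phase, but they also have fewer decreasing neighbours. Lemma 2 makes this precise and is the main new step.

Section 2 describes the model and Section 3 shows what ME leaves identified. Section 4 gives the estimator and its risk. Section 5 contains the lower bounds and Section 6 concludes. The lemmas are proved in the Appendix.

## 2. ADL-MIDAS MODEL

Let $\mathcal Z_t$ be the low frequency variable and $\xi_s$ the high frequency variable. Date $t$ is matched with $s=mt$, and a known forecast horizon only relabels $t$. For $J\ge2$ the model is

$$\mathcal Z_t=a+\sum_{i=1}^p\rho_i\mathcal Z_{t-i}+b\sum_{j=0}^{J-1}c_j\,\xi_{mt-j}+\epsilon_t,\qquad \sum_jc_j=1.\tag{2.1}$$

Write $\rho(z)=1-\sum_i\rho_iz^i$ and $C(z)=\sum_jc_jz^j$, and define

$$\beta=\frac b{\rho(1)},\qquad H(z)=\frac{\rho(1)C(z)}{\rho(z^m)}=\sum_{j\ge0}h_jz^j.\tag{2.2}$$

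Here $\beta$ is the long-run multiplier and $h_j$ is the share of it which arrives at lag $j$. We call $H$ the lag distribution. For $p=0$ it is simply the vector of MIDAS weights.

Functions on the circle are written with $z=e^{i\lambda}$. For $F=\sum_jF_jz^j$ we use the norm

$$\|F\|^2=J\sum_j|F_j|^2=\int|F|^2\,d\nu,\qquad d\nu=J\,\frac{d\lambda}{2\pi}.$$

Under the Assumptions below, $\|H\|$ is bounded away from zero and infinity. Thus $\|\hat H-H\|$ is a relative error. For $p=0$ it dominates $\sum_j|\hat c_j-c_j|$.

## 3. EFFECT OF MEASUREMENT ERROR ON MIDAS

### ADL-MIDAS ME Model

The data are $y_t=\mathcal Z_t+u_t$ for $1\le t\le T$ and $x_s=\xi_s+v_s$ for $1\le s\le n$, where $n=mT$ and $T\ge3$. The stationary solution of (2.1) gives

$$y_t=\text{constant}+\beta\sum_{j\ge0}h_j\,\xi_{mt-j}+e_t.\tag{3.1}$$

The term $e_t$ is the sum of $u_t$ and the autoregression driven by $\epsilon_t$. Spectral densities are scaled so that their average over the circle is the variance. Fix $K>1$, $\Lambda\ge2$, $p\ge0$ and $0\le\bar\rho<1$.

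**Assumptions:**

(i) *The series $\xi$, $v$ and $e$ are mutually independent, stationary and Gaussian, with spectral densities $f_\xi,f_v,f_e$.*

(ii) *$1\le f_\xi\le f_\xi+f_v\le K$ and $f_e\le1$.*

(iii) *$\Lambda/J\ge c_0\ge c_1\ge\dots\ge c_{J-1}\ge0$.*

(iv) *$\sum_i|\rho_i|\le\bar\rho$ and $\beta\ne0$.*

The two bounds equal to one in (ii) fix the units of $x$ and $y$. Otherwise the three densities are arbitrary. The Beta weights $c_j\propto(1-j/J)^{\theta-1}$ satisfy (iii) for $1\le\theta\le\Lambda$.

Let $\Theta$ be the set of all $(\rho,c)$ allowed by (iii) and (iv). A prime marks quantities belonging to a second point of $\Theta$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants which depend only on $K,\Lambda,p,\bar\rho$.

### Effect of ME on Identification

Let $\gamma_j=\operatorname{Cov}(y_t,x_{mt-j})$, and let $(\mathcal AF)(\lambda)=m^{-1}\sum_{l=0}^{m-1}F((\lambda+2\pi l)/m)$ be the aliasing operator. The second moments of the data are given by

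$$\sum_j\gamma_jz^j=\beta f_\xi H,\qquad f_x=f_\xi+f_v,\qquad f_y=f_e+\beta^2\mathcal A(f_\xi|H|^2).\tag{3.2}$$

Monotonicity enters through the identity behind the Eneström–Kakeya theorem. With $c_J=0$ and $d_k=J(c_{k-1}-c_k)\ge0$,

$$P(z):=J(1-z)C(z)=\sum_{k=1}^Jd_k(1-z^k),\qquad\sum_kd_k\le\Lambda.\tag{3.3}$$

Hence $\operatorname{Re}P>0$ in the open unit disc. For two points of $\Theta$, the function $\log(H'/H)$ is therefore analytic in the disc and real on its real diameter. Its imaginary part satisfies

$$\varphi=\arg P'-\arg P+\arg\rho(z^m)-\arg\rho'(z^m),\qquad|\varphi|\le\pi+2\arcsin\bar\rho<2\pi.\tag{3.4}$$

Suppose that $\beta f_\xi H=\beta'f_\xi'H'$ with $f_\xi,f_\xi'>0$. Since $H(1)=H'(1)=1$, the multipliers have the same sign. Then $\cos\varphi=1$ almost everywhere on the circle, and (3.4) gives $\varphi=0$. So $H'/H$ is constant, and $H'=H$.

It follows that $G=|\beta|f_\xi$ is identified as well. A value $\beta'$ of the right sign reproduces (3.2) exactly when the implied error spectra $f_x-G/|\beta'|$ and $f_y-|\beta'|\mathcal A(G|H|^2)$ are nonnegative. This proves the following mixed frequency form of the result of Anderson and Deistler (1984).

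**Proposition (1):** *Assume (i), (iii), (iv) and $f_\xi>0$ almost everywhere. Then $H$ and the sign of $\beta$ are identified. The identified set for $|\beta|$ is the interval*

$$\operatorname*{ess\,sup}\frac G{f_x}\ \le\ |\beta|\ \le\ \operatorname*{ess\,inf}\frac{f_y}{\mathcal A(G|H|^2)}.$$

In general the multiplier cannot be estimated consistently. The rest of the paper concerns $H$.

## 4. ESTIMATOR FOR ADL-MIDAS ME MODEL

### Consistent Estimator

Least squares compares filters with different gains, and the comparison depends on how much measurement error each filter lets through. We keep the gain fixed and vary only the phase. Put

$$r=1-\frac1J,\qquad\omega=\frac1{J|1-rz|},\qquad\psi=\omega\,\frac H{|H|}=\sum_{j\in\mathbb Z}\psi_jz^j.$$

For a candidate $(\rho',c')$, form the sample covariance of $y$ with the filtered regressor,

$$S(\psi')=\frac1T\sum_{t=1}^T\sum_{s=1}^n\psi'_{mt-s}(y_t-\bar y)(x_s-\bar x).\tag{4.1}$$

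The estimator is a measurable maximiser

$$(\hat\rho,\hat c)\in\arg\max_\Theta|S(\psi')|,\tag{4.2}$$

and $\hat H$ is obtained from (2.2). Such a maximiser exists because $\Theta$ is compact and the criterion is continuous. The estimator does not use $K$ or the units of the data.

### Finite and Large Sample Properties

By (3.2), the population counterpart of $JS(\psi')/\beta$ is

$$M(\psi')=\int f_\xi\,|H|\,\omega\cos\varphi\;d\nu.$$

This is largest at the true $\psi$, whatever the error spectra may be.

Put $L=\log n$ and

$$\Psi(R)=\{\psi':(\rho',c')\in\Theta,\ \|H'-H\|\le R\},\qquad Z(\psi')=\frac J\beta\big[S(\psi')-ES(\psi')\big].$$

In the following lemmas, $\sigma\le1$, $n$ exceeds a suitable constant, and $1/n\le R\lesssim1$. Note that (1.1) then gives $J\le n$ and $\sigma^2\ge1/n$.

**Lemma 1.** *For every point of $\Theta$, $\ \|H'-H\|^2\lesssim L^2\,[M(\psi)-M(\psi')+n^{-2}]$.*

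**Lemma 2.** *The set $\Psi(R)$ has diameter $O(\sqrt R)$. For $\eta\ge n^{-2}$ it can be covered by $N(\eta)$ balls of radius $\eta$, where*

$$\log N(\eta)\lesssim L^2+L^3R/\eta^2.$$

**Lemma 3.** *Uniformly over $\Theta$, $\ |J\,ES(\psi')/\beta-M(\psi')|\lesssim\sigma^2L$. Moreover, $E|Z(\psi)|\lesssim\sigma\sqrt L$ and*

$$E\sup_{\psi'\in\Psi(R)}|Z(\psi')-Z(\psi)|\lesssim\sigma L^3\sqrt R.\tag{4.3}$$

These lead to the main result.

**Proposition (2):** *Under Assumptions (i)–(iv), the following hold for all $T\ge3$, $m\ge1$ and $J\ge2$.*

(a) *The estimator (4.2) satisfies*

$$E\|\hat H-H\|\lesssim\sigma^{2/3}\log^{10/3}(mT).$$

(b) *Suppose that the true weights are Beta weights with $\theta\in[\theta_0,\Lambda]$, where $\theta_0>1$, and that (4.2) is restricted to this family. Then $E\|\hat H-H\|\lesssim\sigma\log^4(mT)$, with a constant depending also on $\theta_0$.*

*Proof.* The loss $\hat R=\|\hat H-H\|$ is bounded. We may therefore suppose that $\sigma\le1$ and that $n$ is large.

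Consider first the event $S(\hat\psi)/\beta<0$. On this event $[S(\psi)+S(\hat\psi)]/\beta\le0$, so

$$M(\psi)+M(\hat\psi)\le|Z(\psi)|+|Z(\hat\psi)|+O(\sigma^2L).$$

The left side is $\int f_\xi|H|\omega(1+\cos\varphi)\,d\nu$. For $|\lambda|\le\kappa/J$ with $\kappa\le1$, every weight polynomial has argument at most $\kappa$ in modulus, and $|H|\omega\gtrsim1$. Choose $\kappa$ so that $2\kappa+2\arcsin\bar\rho<\pi$. These frequencies alone then contribute a positive constant to the integral. By Lemma 3 and Markov's inequality, the event has probability $O(\sigma L^3)$. This is within both of the claimed bounds.

On the complementary event, $S(\hat\psi)/\beta\ge S(\psi)/\beta$. Lemmas 1 and 3 give

$$\hat R^2\lesssim L^2\,|Z(\hat\psi)-Z(\psi)|+\sigma^2L^3.\tag{4.4}$$

Let $R_0$ be a large constant times $\sigma^{2/3}L^{10/3}$, and let $R=2^iR_0$ with $i\ge1$. If $R/2<\hat R\le R$, the last term of (4.4) can be absorbed into the left side. By (4.3), the probability that this occurs together with (4.4) is

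$$O\big(\sigma L^5R^{-3/2}\big)=O(2^{-3i/2}).$$

Multiplying by $2^iR_0$ and summing over $i$ proves (a).

In the family of part (b), $d_k\gtrsim1/J$ for $1\le k\le J/2$. Hence $\operatorname{Re}P\gtrsim1$ for $1/J\le|\lambda|\le\pi$, and (A.1) gives $|H|\asymp\omega$ on the whole circle. So $\psi$ is a Lipschitz function of $H$, which is a Lipschitz function of $(\rho,\theta)$.

The local set now has diameter $O(R)$, and $\log N(\eta)\lesssim L$ for $\eta\ge n^{-2}$. By (A.9), the right side of (4.3) improves to $\sigma LR$. For $R$ above a large multiple of $\sigma L^{3/2}$, the shell $R/2<\hat R\le R$ then has probability $O(\sigma L^3/R)$. There are $O(L)$ such dyadic shells, which proves (b). ∎

## 5. OPTIMALITY OF THE RATE

The condition $\beta^2\le K\min(J,m)$ used below keeps the spectral density of the signal in (3.1) bounded, by (A.4). Under this condition, $\sigma^2\asymp J/(\beta^2T)$.

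**Proposition (3):** *Let $J\ge3$ and $0<\beta^2\le K\min(J,m)$. Let $\tilde H$ be any estimator, which may use the value of $\beta$.*

(a) *Over the models satisfying (i)–(iv) with this $\beta$,*

$$\sup E\|\tilde H-H\|\gtrsim\min(1,\sigma^{2/3}).$$

(b) *If $J\ge2\lceil\sigma^{-2/3}\rceil$, the same bound holds over the error-free submodel in which $u=v=0$, $\rho_1=\dots=\rho_p=0$ and $f_\xi=f_e=1$.*

*Proof of (a).* Take all $\rho_i=0$. For $0<\varepsilon\le1/2$ and a small constant $\kappa>0$, put

$$c^0_j=\frac{1-\varepsilon}J+\varepsilon\,\frac{2(J-j)}{J(J+1)},\qquad B_j=\frac1J\cos\frac{2\pi(j+\frac12)}J,\qquad c_j^\pm=c_j^0\pm\kappa\varepsilon B_j.$$

Both $c^+$ and $c^-$ sum to one and satisfy (iii). Since $J\ge3$, we have $\|C^+-C^-\|=\sqrt2\,\kappa\varepsilon$. Summation by parts shows that $B=\sum_{j<J}B_jz^j$ satisfies $|B|\lesssim\omega$.

All the jumps of $c^0$ obey $d^0_k\ge2\varepsilon/(J+1)$. So $\operatorname{Re}P^0\gtrsim\varepsilon$ for $1/J\le|\lambda|\le\pi$, and (A.1) gives

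$$|C^0|^2\gtrsim\omega^2(|P^0|^2+\varepsilon^2).\tag{5.1}$$

In particular, $C^\pm/C^0=1+O(\kappa)$. With $g=(1+K)/2$, choose

$$f_\xi^\pm=g\,\frac{|C^0|}{|C^\pm|},\qquad f_v^\pm=K-f_\xi^\pm,\qquad f_e^\pm=\tfrac12-\beta^2g\,\mathcal A\big(|C^0|(|C^\pm|-|C^0|)\big).$$

By (A.4), for small $\kappa$ these densities satisfy (ii), and $f_v^\pm,f_e^\pm\gtrsim1$. By (3.2), the two models have the same $f_x$ and the same $f_y$. Their cross-spectra are $\beta g|C^0|\,C^\pm/|C^\pm|$, and the difference $\Delta$ between them satisfies

$$|\Delta|\lesssim|\beta|\,\varepsilon\,\frac{|\operatorname{Im}(B\overline{C^0})|}{|C^0|}.$$

The sequence $B_j$ and the flat weights are both symmetric about $(J-1)/2$. Only the linear part of $c^0$ therefore contributes to the imaginary part, which is $O(\varepsilon\omega^2)$. By (5.1) and (A.2),

$$\|\Delta\|^2\lesssim\beta^2\varepsilon^4\int\frac{\omega^2\,d\nu}{|P^0|^2+\varepsilon^2}\lesssim\beta^2\varepsilon^3.$$

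Take all means to be zero. The covariance matrices $\Sigma_\pm$ of the data have eigenvalues $\gtrsim1$. Their difference $D$ has squared Frobenius norm at most $2T\|\Delta\|^2/J$. The sum of the two Kullback–Leibler divergences is therefore

$$\tfrac12\operatorname{tr}(\Sigma_+^{-1}D\,\Sigma_-^{-1}D)\lesssim T\beta^2\varepsilon^3/J\asymp\varepsilon^3/\sigma^2.$$

Take $\varepsilon=\min(1/2,\sigma^{2/3})$. For two laws with divergence at most $\alpha$, every test has an error probability of at least $e^{-\alpha}/4$ under one of them (Tsybakov, 2009, Chapter 2). This proves (a).

*Proof of (b).* This is the standard construction for monotone regression. Put $k=\lceil\sigma^{-2/3}\rceil$. Starting at lag zero, form $k$ consecutive blocks of $2\lfloor J/(2k)\rfloor$ lags.

For $\tau\in\{0,1\}^k$, give the two halves of block $i$ the values $1+(k-i+\frac12\pm\frac12\tau_i)/k$, with the plus sign on the first half. Give any remaining lags the value one. Divide by the total, which lies in $[J,2J]$ and does not depend on $\tau$. The resulting weights satisfy (iii).

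Changing one $\tau_i$ moves the weights by order $k^{-2}$ in $\ell^1$. Even if the whole path of $\xi$ is observed, the corresponding divergence is $O(T\beta^2/(Jk^3))=O(1)$. Applying the testing bound to each coordinate (Assouad's lemma) gives an $\ell^1$ risk $\gtrsim1/k$ on the first $J$ lags. The norm $\|\cdot\|$ dominates this loss. ∎

## 6. CONCLUSIONS

Under Assumptions (i)–(iv), with $J\ge3$ and bounded signal-to-noise ratio, the minimax risk for the lag distribution is $\min(1,\sigma^{2/3})$ up to a power of $\log(mT)$. This is $T^{-1/3}$ when $J,m,\beta$ are fixed, and also when $J=O(m)$ and $\beta^2\asymp J$. With few lags, unknown error spectra slow the worst-case rate from $T^{-1/2}$ to $T^{-1/3}$. With many lags, they leave the exponent unchanged. For Beta weights bounded away from the flat case, the parametric rate is kept up to logarithms.

The logarithmic powers are not claimed to be sharp. For $p\ge1$ the results concern $H$, and do not assert that $\rho$ and $c$ are recovered separately. Assumption (i) excludes feedback from the equation error to the regressor, and correlation between the two measurement errors. The criterion (4.2) is not concave, and no claim is made about the cost of maximising it over all of $\Theta$.

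## APPENDIX

### Basic Inequalities

Divide the circle into $J$ equal arcs $E_k$ centred at $2\pi k/J$, for $-J/2<k\le J/2$. Each has $\nu(E_k)=1$. Write $\langle k\rangle=1+|k|$.

**1. The gain.** On the circle, $\omega^{-2}=1+rJ^2|1-z|^2$. So $\omega\asymp1/\langle k\rangle$ on $E_k$, and

$$|C|^2=\omega^2\big(|C|^2+r|P|^2\big),\qquad\omega|P|\lesssim|C|\asymp|H|\lesssim\omega.\tag{A.1}$$

Also $|C|\ge1/2$ for $|\lambda|\le1/J$, so $\|H\|\asymp1$. The measure $d\mu=(1+r)\omega^2d\nu$ is the harmonic measure of the disc at the point $r$.

**2. Small values of $P$.** For every $k$ and every $s>0$,

$$\int_{E_k}\frac{\operatorname{Re}P+s}{|P|^2+s^2}\,d\nu\lesssim1,\qquad\nu\big(E_k\cap\{|P|\le s\}\big)\lesssim s.\tag{A.2}$$

Indeed, the integrand is at most $2\operatorname{Re}(P+s)^{-1}$, which is a positive harmonic function. The Poisson kernel at $z_k=re^{2\pi ik/J}$ is $\gtrsim J$ on $E_k$. The integral is therefore $\lesssim1/\operatorname{Re}P(z_k)$. By (3.3),

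$$\operatorname{Re}P(z_k)\ge P(r)=C(r)\ge r^{J-1}\ge e^{-1}.$$

The second inequality in (A.2) follows from the first.

**3. Sampling.** If the coefficients of $F$ are supported in a bounded number of intervals of length $J$, then

$$\sum_k\sup_{E_k}|F|^2\lesssim\|F\|^2.\tag{A.3}$$

For a polynomial of degree below $J$, sum the inequalities

$$\sup_{E_k}|F|^2\le\int_{E_k}|F|^2d\nu+2\int_{E_k}|F|\,|dF/d\lambda|\,d\lambda$$

and use $\|dF/d\lambda\|\le J\|F\|$. In general, split $F$ into shifted polynomials with disjoint supports.

The bound also holds for $F=\alpha H'-H$ with any real $\alpha$. Multiplication by $\rho(z^m)\rho'(z^m)$, whose modulus is $\asymp1$, turns this function into a polynomial supported in $p+1$ intervals of length $J$.

**4. Aliasing.** The Fourier coefficients of $\mathcal A(\omega^2)$ are $r^{m|t|}/(J(1+r))$. Summing them gives

$$\mathcal A(\omega^2)\lesssim1/J+1/m.\tag{A.4}$$

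### Proof of Lemma 1

Put $\alpha=H(r)/H'(r)$, so that $\alpha\asymp1$, and let $f=\log(\alpha H'/H)$. Then $f(r)=0$ and $\operatorname{Im}f=\varphi$. The function $f$ belongs to the Hardy space of order two, because its only boundary singularities are logarithmic. By (3.4), $1-\cos\varphi\gtrsim\varphi^2$. Together with (A.1), this gives

$$D:=M(\psi)-M(\psi')\gtrsim\int|P|\varphi^2\,d\mu.$$

We now use the argument of Helson and Szegő (1960). Let $Q=P^{1-1/L}$ and $\vartheta=(1-1/L)\pi/2$. Since $|\arg Q|\le\vartheta$, we have $\big||Q|-Q\cos\vartheta\big|\le|Q|\sin\vartheta$. The mean value property gives $\int f^2Q\,d\mu=0$. Hence

$$\int(|f|^2-2\varphi^2)|Q|\,d\mu=\operatorname{Re}\int f^2\big(|Q|-Q\cos\vartheta\big)d\mu\le\sin\vartheta\int|f|^2|Q|\,d\mu.$$

Now $1-\sin\vartheta\ge L^{-2}$ and $|Q|\le e^2(|P|+n^{-2})$. It follows that

$$\int|f|^2|Q|\,d\mu\lesssim L^2(D+n^{-2}).\tag{A.5}$$

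Let $F=\alpha H'-H=H(e^f-1)$. Considering $|f|\le1$ and $|f|>1$ separately, (A.1) gives $|F|\lesssim\omega|f|$.

Fix $s\in(0,1)$. On $\{|P|\le s\}$ use (A.2) and (A.3), and on its complement use $|Q|\ge s$. This yields

$$\|F\|^2\lesssim s\|F\|^2+s^{-1}\int|f|^2|Q|\,d\mu.$$

For a small constant $s$ the first term is absorbed, and (A.5) bounds $\|F\|^2$. Finally, $|\alpha-1|=|F(1)|\lesssim\|F\|$ by (A.3). So $\|H'-H\|\lesssim\|F\|$. ∎

### Proof of Lemma 2

**Step 1: perturbation of a phase.** For complex numbers, $\big|a/|a|-b/|b|\big|\le2|a-b|/|a|$, where $b/|b|$ is read as $1$ if $b=0$. Let $s$ be any positive function and $C''$ any polynomial. By (A.1),

$$\omega^2\Big|\frac{C'}{|C'|}-\frac{C''}{|C''|}\Big|^2\lesssim\frac{|C'-C''|^2}{|P'|^2+s^2}+\omega^2\,\mathbf 1\{|P'|\le s\}.\tag{A.6}$$

The same holds with $H',H$ in place of $C',C''$. Taking $s=R$ and using (A.2) and (A.3) gives $\|\psi'-\psi\|^2\lesssim R$ on $\Psi(R)$. This is the diameter bound.

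**Step 2: the autoregressive part.** Divide the range of $(\rho_1',\dots,\rho_p')$ into $\exp(O(L))$ cubes of side $n^{-3}$. For each cube that occurs in $\Psi(R)$, fix one corresponding point $(\rho^\circ,c^\circ)$.

By (2.2), every other such point $(\rho',c')$ in the same cube satisfies $\|C'-C^\circ\|\lesssim R$. Replacing $\rho'$ by $\rho^\circ$ moves $\psi'$ by $O(n^{-3})$. It is therefore enough to cover the functions $\omega C'/|C'|$ with $\|C'-C^\circ\|\lesssim R$.

Fix such a $C'$ and a number $\zeta\ge n^{-3}$. Put

$$N_0=\lceil R/\zeta^2\rceil,\qquad s=\zeta^2\langle k\rangle\ \text{ on }E_k,\qquad W=\frac1{|P'|^2+s^2}.$$

By (A.2) and $J\le n$,

$$\int_{E_k}W\operatorname{Re}P'\,d\nu\lesssim1,\qquad\int_{E_k}W\,d\nu\lesssim\frac1{\zeta^2\langle k\rangle},\qquad\int_{|P'|\le s}\omega^2\,d\nu\lesssim\zeta^2L.\tag{A.7}$$

**Step 3: Haar expansion.** Pad the weights with zeros to a length in $[J,2J)$ that is a power of two. For a dyadic interval $I$ of lags, of length $\ell\ge2$, let $g_I$ be the polynomial with coefficients $1/J$ on the first half of $I$ and $-1/J$ on the second. Then

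$$C'-C^\circ=\delta_*g_*+\sum_I\delta_Ig_I,$$

where all the coefficients of $g_*$ equal $1/J$.

Fix one level $\ell$ and write $q=J/\ell$. The level contains fewer than $2q$ intervals. All its polynomials have the same modulus and norm,

$$|g|=\frac{|1-z^{\ell/2}|^2}{J|1-z|},\qquad\|g\|^2=\frac1q.$$

By orthogonality and the Cauchy–Schwarz inequality, the sums over this level satisfy

$$\sum_I\delta_I^2\lesssim R^2q,\qquad A:=\sum_I|\delta_I|\lesssim Rq.$$

We claim that

$$A^2\int|g|^2W\,d\nu\lesssim R\qquad\text{whenever }q>N_0.\tag{A.8}$$

**Step 4: proof of (A.8).** Set $d_k=0$ outside $1\le k\le J$. The coefficient $\delta_I$ is $J/2$ times the difference between the averages of $c'-c^\circ$ over the two halves of $I$. Both weight sequences decrease, so

$$|\delta_I|\le\sum_{k\in I}(d_k^\circ+d_k').$$

In particular, $A\le2\Lambda$. We can choose numbers $0\le\pi_k\le d_k^\circ+d_k'$ with $\sum_{k\in I}\pi_k=|\delta_I|$ for each $I$ in the level. Let $\Pi=\sum_k\pi_kz^k$. By (3.3),

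$$A-\operatorname{Re}\Pi=\sum_k\pi_k(1-\cos k\lambda)\le\operatorname{Re}P^\circ+\operatorname{Re}P'\le2\operatorname{Re}P'+|P'-P^\circ|.$$

Thus $A\le2\operatorname{Re}P'+X$, where $X=|P'-P^\circ|+|\Pi|$. Multiplying by $A$ and using $2AX\le A^2+X^2$ gives, at every frequency,

$$A^2\le4A\operatorname{Re}P'+X^2.$$

Integrate this against $|g|^2W\,d\nu$. By (A.7) and (A.3), the first term contributes $O(A/q)=O(R)$.

For the second term, put

$$V=\frac{\Pi\,(1-z^{\ell/2})}{J(1-z)}.$$

This is a polynomial of degree at most $2J$. Each of its coefficients is $1/J$ times a sum of $\ell/2$ consecutive $\pi_k$, and such a sum involves at most two intervals $I$. Hence $\|V\|^2\lesssim q^{-1}\sum_I\delta_I^2\lesssim R^2$.

On $E_k$ we have $|1-z^{\ell/2}|^2\le\ell|\lambda|\lesssim\langle k\rangle/q$. Therefore

$$|g|^2X^2\lesssim|1-z^{\ell/2}|^2\big(|C'-C^\circ|^2+|V|^2\big)\lesssim\frac{\langle k\rangle}q\big(|C'-C^\circ|^2+|V|^2\big).$$

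By (A.7) and (A.3), the second term contributes $O(R^2/(q\zeta^2))$. This is $O(R)$ for $q>N_0$, and (A.8) follows.

**Step 5: sparse approximation.** We use Maurey's sampling argument (Pisier, 1981). Keep the term $\delta_*g_*$ and all levels with $q\le N_0$. Together they contain $O(N_0)$ terms.

At each other level with $A>0$, draw $N_0$ intervals independently with probabilities $|\delta_I|/A$. Replace the sum at that level by the average of the sampled terms $A\operatorname{sign}(\delta_I)g_I$. Draw independently across the $O(L)$ levels, and call the resulting approximation of $C'$ by the name $C''$.

Each replacement is unbiased. Adding the variances and using (A.8) gives

$$E\int|C'-C''|^2W\,d\nu\lesssim LR/N_0\le L\zeta^2.$$

Choose a realisation which satisfies this bound. Then $C''-C^\circ$ is a sum of $O(N_0L)$ Haar polynomials with bounded coefficients.

Round these coefficients to multiples of $n^{-20}$. The bound is preserved, because $N_0\lesssim n^6$ and $W\le n^{12}$. Each term now has $\exp(O(L))$ possible values. So $C''$ belongs to a list of $\exp(O(N_0L^2))$ polynomials which does not depend on $C'$.

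By (A.6) and (A.7),

$$\big\|\omega C'/|C'|-\omega C''/|C''|\big\|^2\lesssim L\zeta^2.$$

Take $\zeta$ to be a small constant times $\eta/\sqrt L$. This is at least $n^{-3}$ for large $n$, and the lemma follows. ∎

### Proof of Lemma 3

For a function $F$ with real Fourier coefficients, let $[F]$ be the $T\times n$ matrix with entries $F_{mt-s}$. Write $|\cdot|$ for the Euclidean norm of a vector. By Parseval's identity, for $a\in\mathbb R^T$,

$$\big|[F]^\top a\big|^2\le\int|F|^2\,\Big|\sum_ta_te^{imt\lambda}\Big|^2\,\frac{d\lambda}{2\pi}.$$

If $|F|\lesssim\omega$, then (A.4) shows that $[F]$ has squared operator norm $O(1/J+1/m)$. Similarly, (3.2) gives

$$f_y\lesssim1+\beta^2(1/J+1/m)=\sigma^2\beta^2T/J.$$

**Bias.** The criterion does not depend on the population means, so take them to be zero. Subtracting the sample means changes $[\psi']$ by two matrices of rank one, each with norm at most that of $[\psi']$. The cross-covariance matrix of the data is $\beta[f_\xi H]$. The effect on $J\,ES/\beta$ is therefore $O((1+J/m)/T)=O(\sigma^2)$.

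Without centring, the expectation of (4.1) is

$$\sum_j\psi_j'\gamma_j\big(1-|\lfloor j/m\rfloor|/T\big)_+.$$

Replacing the last factor by $(1-|j|/n)_+$ changes $J\,ES/\beta$ by $O(1/T)$. Let $\mathcal F_n$ be the Fejér kernel. The remaining difference from $M(\psi')$ is at most a constant times

$$\int_{-\pi}^{\pi}\mathcal F_n(\tau)\int\omega(\lambda)\,|\psi'(\lambda+\tau)-\psi'(\lambda)|\,d\nu(\lambda)\,d\tau.$$

We show that the inner integral is $O((J+m)|\tau|)$. For $|\tau|\ge1/J$ this follows from $\|\omega\|\le1$.

For smaller $\tau$ we bound the variation of $\psi'$. The polynomial $C'$ has no zeros in the open disc. On any circle of radius below one, each linear factor therefore contributes at most $1/2$ to the derivative of $\arg C'$ with respect to $\lambda$. So this derivative is at most $J/2$, while $|\arg C'|\le\pi$ by (3.3). The variation of $\arg C'$ over three adjacent arcs is thus $O(1)$, and this bound passes to the unit circle.

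The argument of $\rho'(z^m)$ has derivative $O(m)$. Hence $\psi'$ has variation $O((1+m/J)/\langle k\rangle)$ over $E_k$ and its two neighbours. The arc $E_k$ contributes $O((J+m)|\tau|/\langle k\rangle^2)$ to the inner integral, as required.

Since $\int\mathcal F_n(\tau)|\tau|\,d\tau\lesssim L/n$, this part of the bias is $O((J+m)L/n)=O(\sigma^2L)$.

**Fluctuation.** Let $(x,y)$ now denote the vectors of demeaned data, and let $(\tilde x,\tilde y)$ be an independent copy. Put $x_\pm=(x\pm\tilde x)/\sqrt2$ and $y_\pm=(y\pm\tilde y)/\sqrt2$. Then

$$y^\top[F]x-\tilde y^\top[F]\tilde x=y_+^\top[F]x_-+y_-^\top[F]x_+.$$

By Gaussianity, $(x_+,y_+)$ and $(x_-,y_-)$ are independent copies of $(x,y)$. For any class of functions $F$, Jensen's inequality therefore gives the decoupling bound

$$E\sup_F\big|y^\top[F]x-E\,y^\top[F]x\big|\le2\,E\sup_F\big|y^\top[F]\tilde x\big|.$$

Let $Y=\sup_\lambda|\sum_ty_te^{it\lambda}|$, so that $|[F]^\top y|\le Y\|F\|/\sqrt J$. By Bernstein's inequality, $Y$ is at most twice the maximum over a grid of $O(T)$ frequencies. The Gaussian maximal inequality and the bound on $f_y$ give

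$$EY\lesssim\sigma|\beta|T\sqrt{L/J}.$$

Given $y$, the process $F\mapsto y^\top[F]\tilde x$ is linear and Gaussian, with standard deviation $O(Y\|F\|/\sqrt J)$. This already gives $E|Z(\psi)|\lesssim\sigma\sqrt L$.

Apply Dudley's (1967) chaining bound conditionally on $y$, down to the radius $n^{-2}$. Bound the remainder by the Cauchy–Schwarz inequality, using $E|\tilde x|\lesssim\sqrt n$. For any set containing $\psi$, with diameter at most $\Delta_0$, where $\Delta_0\ge 1/n$, and covering numbers $N(\eta)$, we obtain

$$E\sup_{\psi'}|Z(\psi')-Z(\psi)|\lesssim\sigma\sqrt L\,\Big(n^{-3/2}+\int_{n^{-2}}^{\Delta_0}\sqrt{\log N(\eta)}\,d\eta\Big).\tag{A.9}$$

For the set $\Psi(R)$, Lemma 2 bounds the bracket by a constant times $L^{5/2}\sqrt R$. This proves (4.3). ∎
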